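# Efficient Fréchet Manifold Learning for Distributional Data, With Sharp Thresholds for Matching Maximum Likelihood in an Unknown Family

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ probability distributions that lie on an unknown and possibly curved $m$-parameter family, where each distribution is seen only through $N$ observations. We show that a family learned from such data can replace the true family with no first-order loss of efficiency. An estimator built from local multidimensional scaling, Fréchet regression weights and a minimum chi-square step comes within $o_p(N^{-1/2})$ of the maximum likelihood estimator in the true family. For densities on $[0,1]^D$ with smoothness $\beta$ in the parameter and $s$ in the observation, this is uniformly possible in the 2-Wasserstein metric if and only if $n/N^\kappa\to\infty$, where
$$\kappa=\frac m{2\beta}+\frac{(D-2-m/\beta)_+}{2s+2}.$$
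In one borderline case a logarithmic gap remains. Above the threshold, the local minimax risk has the exact parametric constant. Below it, nothing improves on the empirical measure when $D=1$, and the parametric rate is unattainable when $D\ge2$. We also determine the threshold for the Hellinger metric.

**Keywords:** adaptive estimation, distributional data analysis, Fisher information, MDS, minimax risk, Wasserstein metric

## 1. Introduction

Many data sets consist of a large number of groups, each of which supplies a sample from its own probability distribution. Distributional data analysis treats these distributions as random objects (Petersen et al. 2022). They often vary in only a few directions, which suggests that they belong to a low-dimensional family, even when no such family can be specified in advance.

Gajardo and Müller (2026) proposed to learn the family from the data. They obtain coordinates by multidimensional scaling (MDS) and map them back to distributions by global Fréchet regression (Petersen and Müller 2019). Their theory covers flat manifolds. For compactly supported univariate distributions with $N$ observations each, their error bound is of order $N^{-1/2}$ plus a term of order nearly $n^{-1/2}$. The empirical measure of a single sample already attains the order $N^{-1/2}$, so this leaves open what is gained by learning the family.

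A correct parametric model allows estimation at the Fisher information bound. We ask whether a learned family does the same, and how many distributions this takes. This is a problem of adaptive estimation in the spirit of Stein (1956) and Bickel (1982), in which the nuisance parameter is the model itself. The difficulty is that the family must be located to within $o(N^{-1/2})$, while each of its observed members carries an error of order at least $N^{-1/2}$ and has an unknown parameter.

Closest in aim is the work of Trosset and Priebe (2019), who proposed tests based on a learned submodel. Trosset et al. (2020) showed for random dot product graphs that a learned curve yields the power of the known curve as the number of auxiliary vertices grows. Families of densities have been learned under linear structure (Kneip and Utikal 2001), log-linear structure (Qiu et al. 2024) and mixture structure (Fan et al. 2026). Ignatiadis et al. (2023) estimate group means by empirical Bayes with an unknown likelihood. Optimal rates are known for the recovery of smooth manifolds (Aamari and Levrard 2019) and for a single density in the Wasserstein metric (Niles-Weed and Berthet 2022). To our knowledge, neither Fisher efficiency in a general unknown family nor the number of distributions it requires has been established.

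Our contributions are the following. First, we construct an estimator that is efficient in every smooth regular family once $n/N^{m/(2\beta)}\to\infty$. This result holds in a kernel metric and needs neither flatness nor smooth densities. Second, for smooth densities in any dimension we obtain efficiency in the Wasserstein and Hellinger metrics, by using a different neighborhood at each resolution level. Third, we show that the resulting conditions on $n$ are necessary and find the local minimax constants on both sides of the threshold.

Several tools are borrowed. The weights are of the local polynomial reproduction type (Wendland 2005). The minimum chi-square step is the regularized method of moments of Carrasco and Florens (2000), applied to a learned model. The comparison of the Wasserstein metric with a negative Sobolev norm is from Peyre (2018).

Section 2 presents the estimator and the general efficiency result. Section 3 treats the Wasserstein and Hellinger metrics, Section 4 gives the thresholds, and Section 5 discusses limitations. Standard facts and all proofs are in the appendix.

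## 2. Efficient Fréchet Manifold Learning

### 2.1 Preliminaries

Let $\Theta$ be the closed unit ball of $\mathbb R^m$, and let $\psi:\vartheta\mapsto\nu_\vartheta$ be an unknown map from $\Theta$ to the probability measures on $[0,1]^D$. The training data consist of $N$ independent observations from each of $\nu_{\theta_1},\dots,\nu_{\theta_n}$, where the $\theta_i$ are latent. We wish to estimate a target $\nu_\theta$, from which we have a further independent sample of size $N$ with empirical measure $P_0$. Limits are taken as $N\to\infty$ with $n=n(N)\ge1$.

Let $\varphi_z$, $z\in\mathbb N_0^D$, be the orthonormal cosine basis of $L^2([0,1]^D)$. For a function or signed measure $\mu$, set
$$\|\mu\|_{-\gamma}^2=\sum_z(1+|z|^2)^{-\gamma}\Big(\int\varphi_z\,d\mu\Big)^2 .$$
For $\gamma=0$ this is the $L^2$ norm $\|\cdot\|_2$. Let $V$ be the Hilbert space of coefficient sequences with norm $\|\cdot\|_V=\|\cdot\|_{-D}$. The probability measures embed injectively as a compact convex subset of $V$.

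A function has $C^\beta$ norm at most $L$ if its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, and those of the top order are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$. We require the following conditions.

**(A1)** The $\theta_i$ are i.i.d. with a density on $\Theta$ that takes values in $[1/L,L]$, and $|\theta|\le1/2$.

**(A2)** The map $\psi:\Theta\to V$ is injective and has finite $C^\beta$ norm for some $\beta>1$. The family is differentiable in quadratic mean at $\theta$, with score $S$ and nonsingular Fisher information $I_\theta$.

Our benchmark is what can be achieved when $\psi$ is known. Define
$$Z=I_\theta^{-1}\int S\,dP_0,\qquad \theta^*=\theta+Z\,1\{|Z|\le1/4\}.$$
Every asymptotically efficient estimator in the true family equals $\theta^*+o_p(N^{-1/2})$. Under the usual conditions this includes the maximum likelihood estimator (van der Vaart 1998, Chapters 5 and 8).

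### 2.2 Learning the Family Near the Target

Fix an integer $\ell\ge1$ and a sequence $\omega\to\infty$ with $\omega\le\log N$. Put
$$\rho=\exp\{-(\log N)^{1/2}\},\qquad \tau=\omega^{-1/4}.$$
Discard training samples if necessary so that $n\le N^{\log N}$, and divide them into two batches of nearly equal size.

*Step 1: local MDS.* Let $P_i$ be the empirical measures in the first batch, and let $\mathcal I=\{i:\|P_i-P_0\|_V\le\rho\}$. Form the operator
$$\hat\Gamma=\frac1{\rho^2|\mathcal I|}\sum_{i\in\mathcal I}(P_i-P_0)\otimes(P_i-P_0).$$
Let $\hat m$ be the number of its eigenvalues above $1/\log N$, and let $\hat U:\mathbb R^{\hat m}\to V$ have the corresponding orthonormal eigenvectors as columns. The coordinates of a distribution $\mu$ are $\hat U^*(\mu-P_0)$. This is classical MDS with the origin at $P_0$. If $\mathcal I$ is empty or $\hat m=0$, our estimators return the uniform distribution.

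*Step 2: inverse map.* Split each sample in the second batch into halves, with empirical measures $P_i',P_i''$ and coordinates $\eta_i',\eta_i''$. Retain the indices with $\|P_i'-P_0\|_V\le\rho$. For $k\ge1$, consider weights on these indices such that
$$\sum_iw_if(\eta_i')=f(0)\ \text{ for all polynomials $f$ of degree}\le\ell,\qquad \sum_i|w_i|\le2,\qquad \sum_iw_i^2\le\frac1k. \tag{1}$$
Let $w(k)$ be the solution with the smallest radius $h(k)=\max\{|\eta_i'|:w_i\ne0\}$, breaking ties by the smallest $\sum_i w_i^2$. If there is no solution, put $w(k)=0$ and $h(k)=\infty$. The learned inverse map near the target is
$$\eta\mapsto\hat\mu+\hat U\eta,\qquad \hat\mu=\sum_iw_i(\omega)\,(P_i''-\hat U\eta_i'').$$
Thus $\hat\mu$ is a Fréchet mean in $V$ with signed weights. For comparison, the weights of global Fréchet regression are the minimum norm solution of the first constraint in (1) with $\ell=1$.

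*Step 3: minimum chi-square.* Let $\hat\Sigma$ be the covariance operator of the point mass $\delta_X\in V$ when $X\sim P_0$. Set
$$\hat R=(\hat\Sigma+\tau)^{-1},\qquad \hat I=\hat U^*\hat R\hat U,\qquad \hat\eta=\hat I^{-1}\hat U^*\hat R\,(P_0-\hat\mu).$$
The estimator $\hat\nu$ is the projection in $V$ of $\hat\mu+\hat U\hat\eta$ onto the probability measures.

The weighting in Step 3 matters because metric projection onto a family is in general inefficient, even when the family is known. See Amari and Matsuda (2022) for the Wasserstein metric.

### 2.3 Efficiency

**Theorem 1** *Assume (A1), (A2), $\ell\ge\beta$ and $n\ge\omega^{1+m/(2\beta)}N^{m/(2\beta)}$. Then $P(\hat m=m)\to1$ and*
$$N\,E\|\hat\nu-\nu_{\theta^*}\|_V^2\to0 .$$

A suitable $\omega$ exists whenever $n/N^{m/(2\beta)}\to\infty$. The choice $\omega=\log N$ works whenever $n\ge N^a$ for some $a>m/(2\beta)$.

The proof rests on a separation of errors. To first order, errors in the coordinates move a point along the family, and the term $\hat U\eta_i''$ removes their effect. Errors transverse to the family are averaged out by the weights. The tangent space is estimated accurately enough for Step 3 to recover the score.

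**Corollary 1** *Under the conditions of Theorem 1, the coordinates $\eta_0=\hat U^*(\nu_\theta-P_0)$ of the target satisfy*
$$N(\hat\eta-\eta_0)^T\hat I(\hat\eta-\eta_0)\rightsquigarrow\chi^2_m .$$
*For every cosine polynomial $f$, the limit law of $\sqrt N\int f\,d(\hat\nu-\nu_\theta)$ is centered normal, with variance equal to the Cramér–Rao bound of the true family.*

**Example 1** Gaussian, Gamma and Beta families, with parameters in a closed ball inside the parameter space, are infinitely differentiable in total variation. After an injective transformation of the observations into $[0,1]$, they satisfy (A2) for every $\beta$. Hence $n\ge N^a$ distributions suffice for any $a>0$, provided $\ell$ is large enough.

## 3. Efficiency in the Wasserstein and Hellinger Metrics

Let $d$ be either the 2-Wasserstein metric $d_W$, for which we put $\gamma=1$, or the Hellinger metric $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$, for which we put $\gamma=0$. These stronger metrics call for regularity in the observation.

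**(A3)** Each $\nu_\vartheta$ has a density $p_\vartheta$ with values in $[1/L,L]$. For some $\beta>1$ and $s>0$, the maps $\vartheta\mapsto p_\vartheta(x)$ have $C^\beta$ norm at most $L$ and the maps $x\mapsto p_\vartheta(x)$ have $C^s$ norm at most $L$. Moreover, $\|p_\vartheta-p_{\vartheta'}\|_2\ge|\vartheta-\vartheta'|/L$ for all $\vartheta,\vartheta'$.

Condition (A3) implies (A2) and allows curved families. Let $\mathcal F(L)$ be the set of all models that satisfy (A1) and (A3), where a model consists of $\psi$, the density of the $\theta_i$, and $\theta$.

For a density $p$ and a signed measure $u$ of mass zero, define
$$\|u\|_{-1,p}=\sup\Big\{\int f\,du:\ f\text{ smooth},\ \int|\nabla f|^2p\le1\Big\}.$$
Dots denote derivatives in the parameter. For $d_W$, let $G_\theta$ be the Gram matrix of the components of $\dot p_\theta$ in the norm $\|\cdot\|_{-1,p_\theta}$. This is the Wasserstein information matrix (Li and Zhao 2023). For $d_H$, let $G_\theta=I_\theta/4$. The critical exponent is
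$$\kappa=\frac m{2\beta}+\frac{(D-2-m/\beta)_+}{2s+2}\quad\text{for }d_W,\qquad\qquad \kappa=\frac m{2\beta}+\frac D{2s}\quad\text{for }d_H .$$
We call the case $d=d_W$, $D=2+m/\beta$ *borderline*.

We keep $\hat\eta$ and refine the inverse map. Let $\Pi_j$ be the $L^2$ projection onto piecewise polynomials of degree at most $\ell$ on the dyadic cubes of side $2^{-j}$. Put $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. These operators act on measures through their kernels. Let $Q_K$ truncate a cosine series to $|z|_\infty\le K$, and set
$$K=\exp\{(\log N)^{1/4}\},\qquad \hat B=Q_K\hat U,\qquad J=\lceil\log_2(nN)\rceil,\qquad k_j=\omega_j^2\,2^{j(D-2\gamma)_+},$$
with $\omega_j$ specified below. Define
$$\tilde\mu=\sum_{j=0}^J\Delta_j\sum_iw_i(k_j)\,(P_i''-\hat B\eta_i'').$$
The estimator $\tilde\nu$ is the projection of $\tilde\mu+\hat B\hat\eta$ onto the probability measures in the norm $\|\cdot\|_{-\gamma}$. When $D>2\gamma$, coarse features are taken from a few close neighbors and fine features from many more distant ones.

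**Theorem 2** *Let $\ell\ge\max(\beta,s)$, and suppose that one of the following holds.*

*(a) The case is not borderline and $n/N^\kappa\to\infty$. The tuning is $\omega=\log\min(N,n/N^\kappa)$ and $\omega_j=\omega\{1+\min(j,|j-J_*|)\}^2$, where $J_*$ is the least integer with $2^{J_*(s+\gamma)}\ge\omega\sqrt N$.*

*(b) We have $n\ge N^\kappa(\log N)^{C_0}$ for a sufficiently large $C_0=C_0(m,D,\beta,s)$. The tuning is $\omega=\log N$ and $\omega_j=\omega(1+j)^2$.*

*Then*
$$\sup_{\mathcal F(L)}N\,E\,d^2(\tilde\nu,\nu_{\theta^*})\to0, \tag{2}$$
*and $N\,E\,d^2(\tilde\nu,\nu_\theta)\le\operatorname{tr}(G_\theta I_\theta^{-1})+o(1)$ uniformly over $\mathcal F(L)$.*

The estimator in (b) uses none of $m,\beta,s,L$, apart from the upper bound $\ell$ on the smoothness. For $d_H$ the risk constant is $m/4$.

## 4. Sharp Thresholds for the Number of Distributions

Fix a model in $\mathcal F(L_0)$ for some $L_0<L$, with densities $p^0_\vartheta$, distributions $\nu^0_\vartheta$ and target parameter $|\theta_0|<1/2$. Its existence ensures that $\mathcal F(L)$ has room for perturbations.

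**Theorem 3** *Outside the borderline case, an estimator with property (2) exists if and only if $n/N^\kappa\to\infty$. The condition is also necessary in the borderline case.*

To describe the risk on both sides of the threshold, let $\mathcal U_\epsilon$ consist of the models in $\mathcal F(L)$ with $\sup_\vartheta\|p_\vartheta-p^0_\vartheta\|_\infty\le\epsilon$ and $|\theta-\theta_0|\le\epsilon$. Put
$$\mathcal R_N(\epsilon)=\inf_{\check\nu}\sup_{\mathcal U_\epsilon}N\,E\,d^2(\check\nu,\nu_\theta),$$
where the infimum is over all estimators. The *local minimax constant* is $\mathcal R$ if both $\liminf_N\mathcal R_N(\epsilon)$ and $\limsup_N\mathcal R_N(\epsilon)$ tend to $\mathcal R$ as $\epsilon\downarrow0$.

For a univariate density $p$ with distribution function $F$, let $J_2(p)=\int F(1-F)/p$ be the functional of Bobkov and Ledoux (2019).

**Theorem 4** *(i) If $n$ satisfies the growth condition in part (a) or (b) of Theorem 2, then*
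$$\mathcal R=\operatorname{tr}(G_{\theta_0}I_{\theta_0}^{-1}).$$
*This constant cannot be improved even if the family is known.*

*(ii) If $n/N^\kappa\to0$, then*
$$\mathcal R=\begin{cases}J_2(p^0_{\theta_0})&\text{if }d=d_W\text{ and }D=1,\\ \infty&\text{otherwise.}\end{cases}$$
*In the first case $\mathcal R$ is attained by the empirical measure $P_0$.*

For univariate distributions in the Wasserstein metric, the transition is therefore all or nothing. Above $N^{m/(2\beta)}$, the training data are worth as much as knowledge of the family. Below it, they do not reduce the first-order minimax risk.

**Example 2** Let $D=1$ and $p^0_\vartheta(x)=1+\vartheta\cos(q\pi x)/2$ for a positive integer $q$. At $\theta_0=0$, the Wasserstein constant drops from $1/6$ to $1/(q\pi)^2$ across the threshold. The gain can thus be arbitrarily large.

**Example 3** Let $m=2$, $\beta=4$ and $s=2$. The Wasserstein threshold is $N^{1/4}$ for $D\le2$ and $N^{1/2}$ for $D=4$. For $D=4$, the optimal squared error for a single smooth density is of order $N^{-3/4}$ (Niles-Weed and Berthet 2022). With $n\gg N^{1/2}$ training distributions it becomes of order $N^{-1}$, with the parametric constant.

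## 5. Discussion

An empirical parametrization in the sense of Gajardo and Müller (2026) can be as accurate, to first order, as a correctly specified parametric model. The family need not be flat. When it is smooth enough, far fewer distributions are needed than there are observations per distribution.

The results have limitations. They are first-order asymptotics, the tuning sequences were chosen to simplify the proofs, and we have not studied finite-sample performance. Sample sizes are equal, the target is an interior point, and Sections 3 and 4 assume densities bounded away from zero. We have not determined the logarithmic factor in the borderline case, whether a logarithmic price for unknown smoothness is necessary, or the minimax constant when $n/N^\kappa$ has a positive finite limit.

## Appendix A. Standard Facts

**(F1)** The mean of $N$ i.i.d. centered Hilbert space variables of norm at most one has norm above $x$ with probability at most $2e^{-Nx^2/2}$ (Pinelis 1994). A binomial variable with mean $M$ lies outside $[M/2,2M]$ with probability at most $2e^{-M/8}$.

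**(F2)** Let $\Gamma,\hat\Gamma$ be positive semidefinite operators of finite rank. Suppose that $\Gamma$ has rank $m$, with nonzero eigenvalues at least $c$, and that $\|\hat\Gamma-\Gamma\|\le x\le c/4$. Then corresponding eigenvalues differ by at most $x$, and the projections onto the top $m$ eigenvectors differ by at most $C_mx/c$ (Weyl's inequality; Yu et al. 2015).

**(F3)** For a density $p$ and a probability measure $\mu$, we have $d_W(\mu,p)\le2\|\mu-p\|_{-1,p}$. If $\mu\ge ap$ with $0<a\le1$, the factor $2$ may be replaced by $a^{-1/2}$. Both bounds follow from the Benamou–Brenier formula along $(1-t)p+t\mu$ (Peyre 2018). Consequently, if $p\ge1/L$, then $d(\mu,p)\le C_L\|\mu-p\|_{-\gamma}$. For $d_H$ this last bound is elementary.

**(F4)** A function $f$ with bounded $C^a$ norm satisfies $\|f-Q_Kf\|_2\le CK^{-a}$ if $a\le1$, by Jackson's theorem for its even periodic extension. It satisfies $\|\Delta_jf\|_2\le C2^{-ja}$ if $a\le\ell$, by Taylor's theorem. Poincaré's inequality gives $\|\Delta_jf\|_2\le C2^{-j}\|f\|_{H^1}$. By duality, for $u\in L^2$ and $\gamma\in\{0,1\}$,
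$$\|u\|_{-\gamma}\le C\sum_{j\ge0}2^{-j\gamma}\|\Delta_ju\|_2 .$$

**(F5)** Let a model indexed by $u\in\mathbb R^q$ be differentiable in quadratic mean at $0$ with nonsingular information $I$, and let $\Phi(u)$ have derivative $M$ at $0$. Any estimators $\hat\Phi$ based on $N$ observations satisfy
$$\sup_{H\text{ finite}}\liminf_N\max_{u\in H}N\,E_{u/\sqrt N}|\hat\Phi-\Phi(u/\sqrt N)|^2\ge\operatorname{tr}(MI^{-1}M^T)$$
(van der Vaart 1998, Theorem 8.11). By Jensen's inequality this also covers randomized estimators.

**(F6)** The two error probabilities of any test between laws with Kullback–Leibler divergence $x$ sum to at least $e^{-x}/2$ (Tsybakov 2009, Chapter 2).

## Appendix B. Auxiliary Results and Proofs

Put $\alpha=\min(\beta-1,1)$ and $\varepsilon_N=N^{-1/2}(\log N)^2$. Throughout, $N$ is large and $\lesssim$ hides constants that do not depend on $N$ or $n$. Under (A3), all constants and limits are uniform over $\mathcal F(L)$. A quantity is *negligible* if it is bounded by a deterministic sequence that is $o((\log N)^{-q})$ for every $q$.

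Write $\dot\psi$ for the derivative of $\psi$ at $\theta$. Let $L_0^2(\nu_\theta)$ be the space of square integrable functions with mean zero, and define $T:V\to L_0^2(\nu_\theta)$ by $(Tv)(x)=\langle v,\delta_x-\nu_\theta\rangle_V$. Then $\Sigma=T^*T$ is the covariance operator of $\delta_X$ under $\nu_\theta$.

**Lemma 1** *Under (A1) and (A2), we have $\dot\psi=T^*S$ and $\|\psi(\vartheta)-\psi(\theta)\|_V\gtrsim|\vartheta-\theta|$ on $\Theta$. Each component of the score satisfies*
$$\inf_{v\in V}\big\{\|S_l-Tv\|^2_{L^2(\nu_\theta)}+\tau\|v\|_V^2\big\}\to0\quad\text{as }\tau\to0. \tag{3}$$
*Under (A3), these statements hold uniformly, the eigenvalues of $I_\theta$ are bounded away from zero and infinity, and for some $s_0\in(0,1)$ the functions $\dot p_\vartheta$, $|\vartheta|\le3/4$, have bounded $C^{s_0}$ norms.*

**Proof** For bounded $f$, differentiability in quadratic mean shows that $\int f\,d\nu_\vartheta$ has derivative $\int fS\,d\nu_\theta$ at $\theta$. Hence $\dot\psi=T^*S$. The range of $T$ contains all centered cosine polynomials and is therefore dense. This gives (3) and shows that $\dot\psi$ is injective. The lower bound on $\|\psi(\vartheta)-\psi(\theta)\|_V$ follows near $\theta$ by differentiation, and elsewhere by injectivity and compactness.

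Now assume (A3). For a unit vector $e$, $|\vartheta|\le3/4$ and $0<y\le1/4$,
$$e^T\dot p_\vartheta(x)=\{p_{\vartheta+ye}(x)-p_\vartheta(x)\}/y+O(y^\alpha). \tag{4}$$
Thus $|\dot p_\vartheta(x)-\dot p_\vartheta(x')|\lesssim|x-x'|^{s\wedge1}/y+y^\alpha$. Optimizing over $y$ gives the exponent $s_0=(s\wedge1)\alpha/(1+\alpha)$.

It follows that the quotients $u=(p_\vartheta-p_\theta)/|\vartheta-\theta|$, $\vartheta\in\Theta\setminus\{\theta\}$, and the scores $\dot p_\theta/p_\theta$ have bounded $C^{s_0}$ norms. Since $\|u\|_2\ge1/L$, (F4) gives a constant $K_0$ with $\|Q_{K_0}u\|_2\ge1/(2L)$. Hence $\|u\|_V\gtrsim1$. Approximating the scores by (F4) makes (3) uniform. The bounds on $I_\theta$ follow directly from (A3). ∎

Let $\mathcal G$ be the $\sigma$-field generated by the $\theta_i$ and all observations other than those in the second halves $P_i''$. Given $\mathcal G$, the $P_i''$ are independent with means $\nu_{\theta_i}$, while $\hat U$ and all weights are fixed.

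**Lemma 2** *Assume (A1), (A2) and $n\ge N^a$ for a fixed $a>0$. There is an event $\mathcal E\in\mathcal G$, with $P(\mathcal E^c)=O(N^{-q})$ for every $q$, on which the following hold.*

*(i) The measures $P_0,P_i,P_i'$ are within $\varepsilon_N$ in $V$ of the distributions they estimate, and $\|\hat\Sigma-\Sigma\|\le\varepsilon_N$.*

*(ii) We have $\hat m=m$, and $A=\hat U^*\dot\psi$ and $A^{-1}$ are bounded. The map $t(\vartheta)=\hat U^*\{\psi(\vartheta)-P_0\}$ has a local inverse with bounded $C^\beta$ norm, defined on a ball of constant radius around $0$. For $\chi=\psi\circ t^{-1}$ and $B=\dot\psi A^{-1}$,*
$$\chi(\eta_0)=\nu_\theta,\qquad |\eta_0|\le\varepsilon_N,\qquad \|B-\hat U\|+\sup_{|t|\le2\rho}\|\dot\chi(t)-B\|\lesssim\rho^\alpha. \tag{5}$$
*Each retained index satisfies $\nu_{\theta_i}=\chi(t_i)$, where $t_i=t(\theta_i)$ and $|t_i-\eta_i'|\le\varepsilon_N$.*

*(iii) The constraints (1) are feasible for $1\le k\le nN^{-a}$.*

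*For these $k$,*
$$E\{h(k)^{2\beta}1_{\mathcal E}\}\lesssim(k/n)^{2\beta/m}+\varepsilon_N^{2\beta}. \tag{6}$$

**Proof** Part (i) follows from (F1), applied in $V$ and in the Hilbert–Schmidt operators, and a union bound using $n\le N^{\log N}$.

For (ii), part (i) and Lemma 1 give constants $c_1,C_1$ such that $\mathcal I$ contains every first-batch index with $|\theta_i-\theta|\le c_1\rho$ and none with $|\theta_i-\theta|>C_1\rho$. Consider the $m$ balls of radius $c_1\rho/(4\sqrt m)$ centered at $\theta+c_1\rho e_l/2$, where the $e_l$ are the coordinate vectors. By (A1) and (F1), outside an event of probability $O(e^{-cn\rho^m})$, each ball contains $\gtrsim n\rho^m$ first-batch parameters, and $|\mathcal I|\lesssim n\rho^m$. Note that $n\rho^m\ge N^{a/2}$.

Every unit vector has a coordinate of size at least $m^{-1/2}$. Therefore
$$M=\rho^{-2}|\mathcal I|^{-1}\sum_{i\in\mathcal I}(\theta_i-\theta)(\theta_i-\theta)^T$$
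has eigenvalues bounded away from zero and infinity. For $i\in\mathcal I$ we have $(P_i-P_0)/\rho=\dot\psi(\theta_i-\theta)/\rho+O(\rho^\alpha)$, so $\|\hat\Gamma-\dot\psi M\dot\psi^*\|\lesssim\rho^\alpha$. By (F2), $\hat m=m$ and $\hat U\hat U^*$ is within $O(\rho^\alpha)$ of the projection onto the range of $\dot\psi$.

Consequently $A=\dot t(\theta)$ has a bounded inverse. Since $t$ has bounded $C^\beta$ norm and $t(\theta)=\eta_0$ with $|\eta_0|\le\varepsilon_N$, the inverse function theorem gives the local inverse. Its values can be taken within distance $1/4$ of $\theta$. From $\hat U^*B=\mathrm{Id}$ we get $B-\hat U=(\mathrm{Id}-\hat U\hat U^*)B=O(\rho^\alpha)$. As $B=\dot\chi(\eta_0)$, this proves (5). Retained indices have $|\theta_i-\theta|\lesssim\rho$ and thus lie in the chart.

For (iii), choose points $y_1=0,y_2,\dots,y_Q$ in the ball of radius $1/2$ at which polynomial interpolation of degree at most $\ell$ is uniquely solvable. By continuity there is $\delta\in(0,1/2)$ with the following property. The balls of radius $\delta$ around these points are disjoint, and for any probability measures $\lambda_q$ on them, the equations
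$$\sum_qa_q\int f\,d\lambda_q=f(0),\qquad \deg f\le\ell,$$
have a solution with $\sum_q|a_q|\le2$. Indeed, at $\delta=0$ the system is invertible with solution $(1,0,\dots,0)$.

Suppose that each ball of radius $\delta h$ around $hy_q$ contains at least $4k$ retained points $\eta_i'$. Spreading $a_q$ evenly over these points solves (1), so $h(k)\le h$.

Condition on the target sample and the first batch, and let $C\varepsilon_N\le h\le c\rho$. The number of second-batch parameters in the chart with $|t_i-hy_q|\le\delta h/2$ is binomial with mean $\gtrsim nh^m$. Under (i), all these indices are retained and have $|\eta_i'-hy_q|\le\delta h$. Writing $\mathcal E_0$ for the event constructed for (i) and (ii), we obtain
$$P\{\mathcal E_0,\ h(k)>h\}\lesssim e^{-cnh^m}\qquad\text{for }C\{(k/n)^{1/m}+\varepsilon_N\}\le h\le c\rho .$$
Take $h=c\rho$ and $k=nN^{-a}$, and let $\mathcal E=\mathcal E_0\cap\{h(nN^{-a})\le c\rho\}$. Since $h(k)$ is nondecreasing in $k$, part (iii) holds on $\mathcal E$. Integrating the tail bound gives (6). ∎

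We write $Y=o_2$ if $N\,E(\|Y\|^21_{\mathcal E})\to0$. Our losses are bounded, so $\mathcal E^c$ does not contribute to any limiting risk.

**Lemma 3** *Under the conditions of Theorem 1,*
$$N\,E\{\|\hat\mu-\chi(0)\|_V^21_{\mathcal E}\}\lesssim1/\omega,\qquad \hat\eta=\eta_0+AZ+o_2,$$
*and $A^T\hat IA=I_\theta+o(1)$ on $\mathcal E$.*

**Proof** Apply Lemma 2 with any $a\le m/(4\beta)$, and put $g(t)=\chi(t)-\hat Ut$. By (5), $g$ has Lipschitz constant $O(\rho^\alpha)$ on $|t|\le2\rho$. The weights reproduce the Taylor polynomial of $g$ at $0$. Hence, on $\mathcal E$,
$$E(\hat\mu\mid\mathcal G)=\sum_iw_ig(t_i)=\sum_iw_ig(\eta_i')+O(\rho^\alpha\varepsilon_N)=\chi(0)+O\{h(\omega)^\beta+\rho^\alpha\varepsilon_N\}. \tag{7}$$
The conditional variance is $\lesssim N^{-1}\sum_iw_i^2\le1/(N\omega)$. The assumption on $n$ says that $N(\omega/n)^{2\beta/m}\le1/\omega$. Together with (6), this proves the first claim.

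Let $\hat\Lambda=\hat I^{-1}\hat U^*\hat R$. The spectrum of $\hat R$ lies in $[c,1/\tau]$ and $\hat U$ is an isometry, so $\|\hat\Lambda\|\lesssim1/\tau$. Also $\hat\Lambda\hat U=\mathrm{Id}$. By (5),
$$\nu_\theta=\chi(0)+\hat U\eta_0+O(\rho^\alpha\varepsilon_N). \tag{8}$$
Since $\tau^{-2}/\omega\to0$, the first claim yields
$$\hat\eta-\eta_0=\hat\Lambda(P_0-\nu_\theta)+o_2 .$$

Put $R=(\Sigma+\tau)^{-1}$. We have $\|\hat R-R\|\le\varepsilon_N/\tau^2$, $\|\hat U-\dot\psi A^{-1}\|\lesssim\rho^\alpha$ and $1/\tau\le\log N$. Therefore
$$A^T\hat IA-\dot\psi^*R\dot\psi\qquad\text{and}\qquad\hat\Lambda-A(\dot\psi^*R\dot\psi)^{-1}\dot\psi^*R$$
are negligible on $\mathcal E$.

The infimum in (3) is attained at $v=RT^*S_l$. Hence $S_\tau=TRT^*S$ tends to $S$ in $L^2_0(\nu_\theta)$. From $\dot\psi=T^*S$ we get
$$\dot\psi^*R\dot\psi=\int SS_\tau^T\,d\nu_\theta\to I_\theta,\qquad \dot\psi^*R(P_0-\nu_\theta)=\int S_\tau\,dP_0 .$$
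The function $S_\tau$ is deterministic, so $N\,E|\int(S_\tau-S)\,dP_0|^2=\int|S_\tau-S|^2d\nu_\theta\to0$. The remaining claims follow. ∎

**Proof of Theorem 1 and Corollary 1** Lemma 3, (5) and (8) give
$$\hat\mu+\hat U\hat\eta=\nu_\theta+\hat UAZ+o_2=\nu_\theta+\dot\psi Z+o_2 .$$
Moreover, $\|\nu_{\theta^*}-\nu_\theta-\dot\psi Z\|_V\lesssim\min(|Z|,|Z|^{1+\alpha})$. This is $o_2$, because $N|Z|^2$ is uniformly integrable and $Z\to0$ in probability. Projection onto a closed convex set that contains $\nu_{\theta^*}$ does not increase the distance to $\nu_{\theta^*}$, which proves the theorem.

The corollary follows from these expansions, Lemma 3 and $\sqrt NZ\rightsquigarrow\mathcal N(0,I_\theta^{-1})$, since integration of a cosine polynomial is a bounded linear functional on $V$. ∎

**Proof of Theorem 2** Define $J_*$ as in (a) for either tuning, and put $\zeta=(D-2\gamma)_+\beta/m-\gamma$. Then
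$$\kappa=\frac m{2\beta}\Big(1+\frac{\zeta_+}{s+\gamma}\Big),$$
and the borderline case is $\zeta=0$. Both tunings satisfy the condition of Theorem 1, and $\log N\lesssim J_*\le J\lesssim(\log N)^2$. Since
$$\frac{(D-2\gamma)_+}{2(s+\gamma)}=\frac m{2\beta}\cdot\frac{\zeta+\gamma}{s+\gamma}<\kappa,$$
there is a small $a>0$ such that $k_j\le nN^{-a}$ for all $j\le J_*$. We apply Lemmas 2 and 3 with this $a$.

*The slope.* Under (A3), $\chi$ has bounded $C^\beta$ norm as a map into $L^2$. By Lemma 1, (5) and (F4),
$$\|\hat B-B\|_2\le\|Q_K(\hat U-B)\|_2+\|Q_KB-B\|_2\lesssim K^D\rho^\alpha+K^{-s_0},$$
which is negligible. Hence $\tilde g(t)=\chi(t)-\hat Bt$, as a map into $L^2$, has a negligible Lipschitz constant on $|t|\le2\rho$.

*The resolution levels.* Let $Y_j=\Delta_j\{\tilde\mu-\chi(0)\}$, and let $\delta_N$ denote a negligible sequence. The range of $\Delta_j$ has dimension $O(2^{jD})$, and the densities and $\hat B$ are bounded in $L^\infty$ and $L^2$, respectively. For $j\le J$, the conditional variance of $Y_j$ in $L^2$ is therefore $\lesssim2^{jD}/(Nk_j)$.

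For $j\le J_*$, the argument for (7), applied to $\tilde g$, gives
$$\|E(Y_j\mid\mathcal G)\|_2\lesssim h(k_j)^\beta+\delta_N\varepsilon_N .$$
For $J_*<j\le J$ we have $|\sum_iw_it_i|=|\sum_iw_i(t_i-\eta_i')|\le2\varepsilon_N$, including when $w(k_j)=0$. Also $\|\Delta_j\hat B\|_2\lesssim\|\hat B-B\|_2+2^{-js_0}$ is negligible. By (F4),
$$\|E(Y_j\mid\mathcal G)\|_2=\Big\|\Delta_j\Big\{\sum_iw_i\chi(t_i)-\chi(0)-\hat B\sum_iw_it_i\Big\}\Big\|_2\lesssim2^{-js}+\delta_N\varepsilon_N .$$
For $j>J$, simply $\|Y_j\|_2\lesssim2^{-js}$.

Combining these bounds by (F4), (6) and Minkowski's inequality,
$$\big[N\,E\{\|\tilde\mu-\chi(0)\|_{-\gamma}^21_{\mathcal E}\}\big]^{1/2}\lesssim\sum_j\frac1{\omega_j}+\frac{\sqrt N}{n^{\beta/m}}\sum_{j\le J_*}2^{j\zeta}\omega_j^{2\beta/m}+\sqrt N\,2^{-J_*(s+\gamma)}+o(1).$$
The first and third terms are $O(1/\omega)$. Under (a) we have $\zeta\ne0$, so the sum in the second term is $\lesssim\omega^{2\beta/m}2^{J_*\zeta_+}$. That term is then
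$$\lesssim\omega^C(N^\kappa/n)^{\beta/m}\le\omega^Ce^{-\omega\beta/m}\to0 .$$
Under (b) it is $\lesssim(\log N)^C(N^\kappa/n)^{\beta/m}$, which tends to zero for large $C_0$. Thus $\tilde\mu=\chi(0)+o_2$ in the norm $\|\cdot\|_{-\gamma}$.

*Conclusion.* In the same norm, Lemma 3 and Taylor's theorem give
$$\tilde\mu+\hat B\hat\eta=\chi(0)+B\eta_0+BAZ+o_2=p_\theta+Z^T\dot p_\theta+o_2=p_{\theta^*}+o_2 .$$
The last step is uniform because the scores are bounded. Projection and (F3) now yield (2).

Finally, $p_\vartheta\ge(1-C|\vartheta-\theta|)p_\theta$. By (F3) for $d_W$, and by Taylor's theorem for $d_H$,
$$d^2(\nu_\vartheta,\nu_\theta)\le(\vartheta-\theta)^TG_\theta(\vartheta-\theta)+C|\vartheta-\theta|^{2+\alpha}.$$
Since $N\,E(ZZ^T)=I_\theta^{-1}$ and $N\,E|Z|^{2+\alpha}\to0$, the risk bound follows from (2) and Minkowski's inequality. ∎

We turn to the lower bounds.

**Lemma 4** *Let $p_u=p+\sum_{l\le q}u_lv_l+o(|u|)$ be densities, where the expansion holds in the supremum norm, $1/L\le p\le L$, and the $v_l$ are bounded and linearly independent. Let $I_v=(\int v_lv_{l'}/p)$. Let $G_v$ be the Gram matrix of the $v_l$ in $\|\cdot\|_{-1,p}$ for $d_W$, and $I_v/4$ for $d_H$. Any randomized estimators based on $N$ observations satisfy*
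$$\sup_{H\text{ finite}}\liminf_N\max_{u\in H}N\,E_{u/\sqrt N}\,d^2(\check\nu,p_{u/\sqrt N})\ge\operatorname{tr}(G_vI_v^{-1}).$$

**Proof** For $d_H$, let $f_1,\dots,f_q$ be an orthonormal basis of the span of the $v_l/\sqrt p$ in $L^2$. Put $\Phi(\mu)=(\int f_l\sqrt{d\mu/dx})_{l\le q}$, using the absolutely continuous part of $\mu$. This map is 1-Lipschitz for $d_H$, and its derivative $M$ along the model satisfies $M^TM=I_v/4$. Apply (F5).

For $d_W$, fix $\delta>0$. Take the Riesz representers of the $v_l$ for the inner product $\int\nabla f\cdot\nabla f'\,p$, and approximate an orthonormal basis of their span by smooth orthonormal functions $f_1,\dots,f_q$. We can thus arrange that $M=(\int f_lv_{l'})$ satisfies $\|M^TM-G_v\|\le\delta$. Put $\Phi(\mu)=(\int f_l\,d\mu)_{l\le q}$.

Let $p'=p_{u/\sqrt N}$ with $u$ fixed. Taylor's theorem under an optimal coupling gives
$$|\Phi(\mu)-\Phi(p')|\le\{1+o(1)\}\,d_W(\mu,p')+C\,d_W^2(\mu,p').$$
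Let $\hat\Phi$ be the projection of $\Phi(\check\nu)$ onto the ball of radius $\delta/(4C)$ around $\Phi(p)$. For large $N$ this ball contains $\Phi(p')$, and
$$|\hat\Phi-\Phi(p')|\le(1+\delta)\,d_W(\check\nu,p').$$
Indeed, use the preceding display if $d_W(\check\nu,p')\le\delta/(2C)$, and the diameter of the ball otherwise. Apply (F5) and let $\delta\downarrow0$. ∎

From now on the density of the $\theta_i$ is that of the fixed model. Let $b:\mathbb R^m\to[0,1]$ be smooth, supported in the unit ball and equal to one on the ball of radius $1/2$. Write $b_h(\vartheta)=b\{(\vartheta-\theta_0)/h\}$.

Suppose that two models in $\mathcal F(L)$ have target parameter $\theta_0$, and that their densities differ only for $|\vartheta-\theta_0|\le h$, by at most $x$ in $L^2$. Revealing the $\theta_i$ and bounding the Kullback–Leibler divergence by the chi-square divergence shows that the laws of the data satisfy
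$$\mathrm{KL}\lesssim Nx^2(1+nh^m). \tag{9}$$

**Lemma 5** *Suppose that $\zeta>0$. If $n/N^\kappa\to0$, then $\mathcal R_N(\epsilon)\to\infty$ for every $\epsilon>0$. If $n/N^\kappa$ is bounded along a subsequence, then no estimator satisfies (2).*

**Proof** Fix $M\ge1$. Choose $r$ with $1/r$ an integer and $r^{s+\gamma}\sim M/\sqrt N$, and put $h=r^{s/\beta}$. Let $v$ be smooth and compactly supported in $(0,1)^D$, with $\int v=0$ and $\int v^2=1$. Divide the cube into $r^{-D}$ cells with corners $x_c$, and let $v_c(x)=v\{(x-x_c)/r\}$. For signs $\sigma=(\sigma_c)$, define
$$p^\sigma_\vartheta=p^0_\vartheta+\delta r^sb_h(\vartheta)\sum_c\sigma_cv_c .$$
The perturbation has $C^\beta$ norm in $\vartheta$ and $C^s$ norm in $x$ of order $\delta$. Its supremum and its Lipschitz constant in $\vartheta$ tend to zero. For a small $\delta$ that does not depend on $M$, these families with target $\theta_0$ therefore lie in $\mathcal U_\epsilon$ for large $N$.

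Since $\zeta>0$, we have $D>2\gamma$ and $D-2\gamma+sm/\beta=2\kappa(s+\gamma)$. By (9), changing one sign gives
$$\mathrm{KL}\lesssim Nr^{2s+D}(1+nh^m)\lesssim o(1)+M^{2+2\kappa}n/N^\kappa. \tag{10}$$

Given an estimator $\check\nu$, estimate $\sigma_c$ by the sign of $\int v_c\,d(\check\nu-\nu^0_{\theta_0})$. Let $\Xi$ be the fraction of wrong signs. Averaging (F6) over cells and signs, as in Assouad's lemma, gives $\max_\sigma E_\sigma\Xi\ge e^{-\mathrm{KL}}/4$, where $\mathrm{KL}$ is the largest divergence in (10).

Every signed sum of the $v_c$ is $O(1)$ in absolute value and $O(1/r)$-Lipschitz. Hence, for probability measures $\mu,\mu'$,
$$\sum_c\Big|\int v_c\,d(\mu-\mu')\Big|\lesssim r^{-\gamma}d(\mu,\mu'). \tag{11}$$
As $\int v_c\,d(\nu^\sigma_{\theta_0}-\nu^0_{\theta_0})=\sigma_c\delta r^{s+D}$, it follows that $d(\check\nu,\nu^\sigma_{\theta_0})\gtrsim\delta r^{s+\gamma}\Xi$. If $n/N^\kappa\to0$, then (10) and Jensen's inequality give $\liminf_N\mathcal R_N(\epsilon)\gtrsim\delta^2M^2$. Since $M$ is arbitrary, the first claim follows.

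For the second claim take $M=1$, and suppose that $\check\nu$ satisfies (2). Uniformly in $\sigma$, we have $|\theta^*-\theta_0|=O_p(N^{-1/2})=o_p(h)$, so $b_h(\theta^*)=1$ with probability tending to one. On that event, Lemma 1 and $\int v_c=0$ give
$$\max_c\Big|\int v_c\,d(\nu^\sigma_{\theta^*}-\nu^\sigma_{\theta_0})\Big|\lesssim|\theta^*-\theta_0|\,r^{s_0+D}=o_p(r^{s+D}),$$
because $r^s\gtrsim N^{-1/2}$. By (11), with probability tending to one, $\Xi\lesssim\sqrt N\,d(\check\nu,\nu^\sigma_{\theta^*})$. Thus $\max_\sigma E_\sigma\Xi\to0$, which contradicts the boundedness of (10) along the subsequence. ∎

**Proof of Theorem 3** Sufficiency is Theorem 2(a), and necessity for $\zeta>0$ is Lemma 5. Let $\zeta\le0$, so that $\kappa=m/(2\beta)$, and suppose that $n/N^\kappa$ is bounded along a subsequence.

Choose a cosine polynomial $v$ with $\|v\|_2=1$ that is orthogonal to $1$ and to the components of $\dot p^0_{\theta_0}$. With $h=N^{-1/(2\beta)}$ and a small $\delta>0$, the families
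$$p^\pm_\vartheta=p^0_\vartheta\pm\delta N^{-1/2}b_h(\vartheta)v$$
with target $\theta_0$ belong to $\mathcal F(L)$. By (9), their divergence is bounded along the subsequence. On the other hand, the orthogonality of $v$ gives
$$\sqrt N\int v\,d(\nu^\pm_{\theta^*}-\nu^0_{\theta_0})=\pm\delta+o_p(1).$$
The map $\mu\mapsto\int v\,d\mu$ is Lipschitz for $d$. An estimator satisfying (2) would therefore identify the sign with probability tending to one, contradicting (F6). ∎

**Proof of Theorem 4** For (i), formula (4) shows that $p_\theta\to p^0_{\theta_0}$ and $\dot p_\theta\to\dot p^0_{\theta_0}$ in the supremum norm, uniformly over $\mathcal U_\epsilon$ as $\epsilon\downarrow0$. Hence $\operatorname{tr}(G_\theta I_\theta^{-1})$ converges as well, and Theorem 2 gives the upper bound.

For the lower bound, keep the family equal to $p^0$ and vary only $\theta$. The law of the training data does not depend on $\theta$, so these data merely randomize the estimator. Apply Lemma 4 to $p_u=p^0_{\theta_0+u}$.

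For (ii), the case $\zeta>0$ is Lemma 5. Otherwise $d=d_W$ and $n=o(N^{m/(2\beta)})$. Choose $h\to0$ with $N^{-1/(2\beta)}\ll h\ll n^{-1/m}$. Let $v_1,\dots,v_q$ be distinct nonconstant cosine basis functions. For each fixed $u\in\mathbb R^q$ and large $N$, the family
$$p^0_\vartheta+N^{-1/2}b_h(\vartheta)\sum_lu_lv_l$$
with target $\theta_0$ lies in $\mathcal U_\epsilon$. With probability tending to one, no $\theta_i$ is within $h$ of $\theta_0$. Conditionally on this event, the law of the training data does not depend on $u$. Lemma 4, with $p=p^0_{\theta_0}$, gives
$$\liminf_N\mathcal R_N(\epsilon)\ge\operatorname{tr}(G_vI_v^{-1}).$$

If $D\ge2$, this trace is at least a constant times $\sum|z|^{-2}$, summed over the chosen frequencies. It is therefore unbounded.

If $D=1$, orthonormalize the $v_l$ in $L^2(1/p)$, which does not change the trace. As they exhaust the cosine system, the functions $v_l/p$ form an orthonormal basis of $L_0^2(p)$. Parseval's identity for the indicator of $[0,x]$ gives
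$$\operatorname{tr}(G_vI_v^{-1})=\sum_{l\le q}\int_0^1\frac{(\int_0^xv_l)^2}{p(x)}\,dx\ \uparrow\ \int_0^1\frac{F(x)\{1-F(x)\}}{p(x)}\,dx=J_2(p).$$

It remains to show that $P_0$ attains this value. Let $Q$ be the quantile function of $\nu_\theta$, and let $U_N$ be the empirical quantile function of $N$ uniform variables. Then
$$E\,d_W^2(P_0,\nu_\theta)=\int_0^1E\{Q(U_N(t))-Q(t)\}^2\,dt .$$
Under (A3), the derivatives $Q'$ are uniformly bounded and equicontinuous. The moments of uniform order statistics give $N\,E\{U_N(t)-t\}^2\to t(1-t)$ and $N^2E\{U_N(t)-t\}^4=O(1)$, uniformly in $t$. Hence, uniformly over $\mathcal F(L)$,
$$N\,E\,d_W^2(P_0,\nu_\theta)=\int_0^1t(1-t)Q'(t)^2\,dt+o(1)=J_2(p_\theta)+o(1).$$
Letting $\epsilon\downarrow0$ completes the proof. ∎
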